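# Stochastic Gradient Descent as a Function of Its Step Size: Sharp Smoothness and the Limits of Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Running constant step-size Stochastic Gradient Descent (SGD) on one data stream, for all step sizes in an interval, produces a random curve. Li, Lou, Richter and Wu (2026) constructed two derivative processes for this curve under an $\mathcal L^p$ contraction, $p>1$, and proposed to recover it by interpolation. We determine how far this theory can be taken. If the loss has Gevrey order $\sigma\ge1$, then the stationary curve almost surely has Gevrey order $\sigma+1/(p-1)$, and its $r$-th derivative has a finite moment of order $p/r$. A one-dimensional example with a quadratic objective shows that neither exponent can be improved. For analytic losses the sharp order is therefore the conjugate exponent $p/(p-1)$, and the curve can be nowhere analytic. Chebyshev interpolation from $N$ runs then has error at most $\exp(-cN^{1-1/p})$ almost surely, and no polynomial approximation improves this exponent. In $\mathcal L^p$, smoothness does not help: the rate $N^{-(1-1/p)}$ of piecewise linear interpolation is optimal among adaptive rules, up to a logarithmic factor. Finally, under a contraction of order below one, the curve can be discontinuous on every interval.

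***Keywords:*** stochastic gradient descent, derivative process, geometric moment contraction, Gevrey class, interpolation, lower bound

## 1 Introduction

Let $G(\theta)=\mathbb E[g(\theta,X)]$ be a strongly convex function on $\mathbb R^d$ with minimizer $\theta^*$, and write $f=\nabla_\theta g$. Given i.i.d. copies $X_k$ of $X$, SGD with step size $\gamma$ is the recursion

$$
\theta_k(\gamma)=F_{\gamma,X_k}(\theta_{k-1}(\gamma)),\qquad F_{\gamma,x}(\theta)=\theta-\gamma f(\theta,x). \tag{1}
$$

When all step sizes use the same data, $\gamma\mapsto\theta_k(\gamma)$ is a random curve. This paper asks how smooth the curve is in the long run, and how well it can be recovered from finitely many runs.

For fixed $\gamma$, recursion (1) is a Markov chain (Dieuleveut et al., 2020) generated by iterated random functions (Diaconis and Freedman, 1999; Wu and Shao, 2004). Li et al. (2026) proved that it contracts in $\mathcal L^p$, $p>1$, on an explicit range $0<\gamma<\gamma(p)$, and hence has a stationary solution $\theta_k^\circ(\gamma)$. They also differentiated the recursion in $\gamma$ and obtained stationary derivative processes $\dot\theta_k(\gamma)\in\mathcal L^p$ and, for $p>2$, $\ddot\theta_k(\gamma)\in\mathcal L^{p/2}$. On this basis they proposed spline interpolation across step sizes. They do not show that $\theta_k^\circ$ is itself differentiable, and they give no rate for the interpolation.

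Other results on parameter dependence do not settle these questions. Fixed points of uniform contractions inherit smooth or holomorphic dependence on a parameter (Berger and Reinke, 2022, Lemma A.1), but the maps in (1) contract only on average. Iutzeler et al. (2024) study first derivatives of SGD in a parameter of the loss, when every sample loss is strongly convex. Dahlhaus et al. (2019) develop derivative processes for locally stationary time series. Fu (2026) allows contraction on average, but studies affine maps and the differentiability of expectations. Exploding derivatives and fractal dependence on the learning rate have been observed numerically (Metz et al., 2019; Sohl-Dickstein, 2024).

The exponents $p$ and $p/2$ suggest that the curve has only about $p$ derivatives. We show that this is true of its moments and false of its paths. For an analytic loss, almost surely there is $R<\infty$ with

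$$
\sup_{\gamma}|\partial_\gamma^r\theta_0^\circ(\gamma)|\le R^{r+1}(r!)^{p/(p-1)}\quad\text{for all } r\ge0, \tag{2}
$$

where $\gamma$ ranges over a compact subinterval of $(0,\gamma(p))$. We construct an entire loss for which (2) fails on every subinterval when $p/(p-1)$ is replaced by a smaller number.

*Contributions.* (i) We prove that the stationary curve loses at most $1/(p-1)$ Gevrey orders relative to the loss (Section 2). (ii) We construct a loss for which it loses exactly this much, and for which the moment exponents $p/r$ are optimal (Section 3). (iii) We find the optimal exponents for interpolation, almost surely and in $\mathcal L^p$ (Section 4). (iv) We show that even continuity can fail under a contraction of order below one (Section 5). Proofs are in Appendix A.

*Notation.* We write $|\cdot|$ for the Euclidean norm, the operator norm of a multilinear map, and Lebesgue measure. Let $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$ and $|u|_J=\sup_J|u|$. Intervals of step sizes are compact and nondegenerate. The sequence $(X_k)$ is indexed by $\mathbb Z$, and $\mathcal F_k$ is generated by $(X_i)_{i\le k}$. Positive constants $c,C$ may change from line to line.

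## 2 Smoothness of the Stationary SGD Curve

We measure smoothness on the following scale.

**Definition 1 (Gevrey class).** For $s\ge1$, the class $\mathcal G^s(J)$ consists of the functions $u\in C^\infty(J)$ for which there is $R<\infty$ with $|u^{(r)}|_J\le R^{r+1}(r!)^s$ for all $r\ge0$.

Thus $\mathcal G^1(J)$ is the class of analytic functions. The first two assumptions are those of Li et al. (2026).

**Assumption 1 (Strong convexity).** Each $g(\cdot,x)$ is $C^1$. For some $\mu>0$ and all $\theta,\theta'$, we have $\langle \mathbb Ef(\theta,X)-\mathbb Ef(\theta',X),\theta-\theta'\rangle\ge\mu|\theta-\theta'|^2$.

**Assumption 2 (Lipschitz gradient in $\mathcal L^p$).** For some $p>1$, we have $\|f(\theta^*,X)\|_p<\infty$ and $\|f(\theta,X)-f(\theta',X)\|_p\le L_p|\theta-\theta'|$ for all $\theta,\theta'$.

Put $\rho_{\gamma,p}^p=1-p\mu\gamma+2^{2-p}(\gamma L_p)^p$ if $p<2$, and $\rho_{\gamma,p}^p=(1+\gamma L_p)^p-p\gamma(L_p+\mu)$ if $p\ge2$. Let $\gamma(p)$ be the positive root of $\rho_{\gamma,p}=1$. Theorem 1 of Li et al. (2026) states that, under Assumptions 1 and 2, inequality (3) below holds with constant $\rho_{\gamma,p}<1$ whenever $0<\gamma<\gamma(p)$.

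Until Section 5 we fix $I=[a,b]\subset(0,\gamma(p))$. There is then $\rho\in(0,1)$ such that

$$
\|F_{\gamma,X}(\theta)-F_{\gamma,X}(\theta')\|_p\le\rho|\theta-\theta'|,\qquad\gamma\in I,\quad\theta,\theta'\in\mathbb R^d. \tag{3}
$$

Let $\omega(u,h)$ denote the modulus of continuity of $u$ on $I$.

**Lemma 1 (The stationary curve).** *Suppose Assumptions 1 and 2 hold. As $m\to\infty$, the iterates started from $\theta^*$ at time $-m$ converge uniformly on $I$, almost surely and in $\mathcal L^p$. The limits $\theta_k^\circ$ are continuous and solve (1). Moreover:*

*(i) $\|\,|\theta_0^\circ|_I\|_p<\infty$ and $\|\omega(\theta_0^\circ,h)\|_p\le Ch^{1-1/p}$.*

*(ii) If the initial point $\theta_0$ is $\mathcal F_0$-measurable and the same for all step sizes, then $\|\,|\theta_n-\theta_n^\circ|_I\|_p\le C(1+\|\theta_0\|_p)\rho^{(1-1/p)n}$.*

By (ii), the last iterate of a long run is uniformly close to a copy of $\theta_0^\circ$. We therefore state all results for $\theta_0^\circ$. Let $S_j(\theta,x)=\sup_{|y|\le1}|D^jf(\theta+y,x)|$.

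**Assumption 3 (Gevrey loss).** Each $f(\cdot,x)$ is $C^\infty$. For some $\sigma\ge1$ and $K\ge1$, we have $\|S_j(\theta,X)\|_p\le K^j(j!)^\sigma$ for all $\theta$ and $j\ge1$.

Ridge-penalized logistic regression satisfies this assumption with $\sigma=1$ for bounded covariates, and with $\sigma=3/2$ for Gaussian covariates. Define

$$
s_*=\sigma+\frac1{p-1}.
$$

**Theorem 1 (Gevrey smoothness).** *Suppose Assumptions 1–3 hold.*

*(i) Almost surely, $\theta_0^\circ\in\mathcal G^{s_*}(I)$.*

*(ii) For all $r\ge1$ and $\gamma\in I$, we have $\mathbb E|\partial_\gamma^r\theta_0^\circ(\gamma)|^{p/r}<\infty$. For $r=1,2$, these derivatives coincide with $\dot\theta_0(\gamma)$ and $\ddot\theta_0(\gamma)$.*

**Remark 1 (Origin of the exponent).** The intuition is as follows. At one step size, a slope of order $1/h$ has probability at most about $h^p$. There are $1/h$ places where it can occur. The finest detail created during the last $n$ iterations therefore has width about $n^{-1/(p-1)}$, and later iterations damp it by $e^{-cn}$. A sum of analytic bumps with these widths and heights obeys (2). The next section shows that such details can really occur, and that later iterations do not cancel them.

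## 3 An Extremal Loss

Fix $p>1$ and $\sigma\ge1$, and define a bump function by

$$
\psi(x)=\begin{cases}\exp(1-\cosh x),&\sigma=1,\\ \exp\{1-(1-x^2/4)^{-1/(\sigma-1)}\}\,\mathbf 1_{\{|x|<2\}},&\sigma>1.\end{cases}
$$

Take the following independent random variables:

- $Z$ is uniform on $[0,2]$, $\varepsilon$ is uniform on $[-1,1]$, and $V$ is standard normal;
- $H$ has density proportional to $x^{-p}(\log x)^{-2}$ on $[2,\infty)$;
- $\xi$ has density proportional to $(2+|x|)^{-p-1}(\log(2+|x|))^{-2}$ on $\mathbb R$.

Put $U=HV$ and $X=(Z,\xi,\varepsilon,H,U)$. In dimension $d=1$, let

$$
f(\theta,X)=Z\theta-\xi-\varepsilon H\psi(\theta-U),\qquad g(\theta,X)=\int_0^\theta f(y,X)\,dy. \tag{4}
$$

The objective is $G(\theta)=\theta^2/2$. The noise contains a bump of unit width, with height of order $H$, placed at random in a region of length of order $H$.

**Theorem 2 (Sharpness).** *The loss (4) satisfies Assumptions 1–3 with the given $p$ and $\sigma$. For every $I\subset(0,\gamma(p))$, the following hold.*

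*(i) Almost surely, $\theta_0^\circ\notin\mathcal G^s(J)$ for every interval $J\subset I$ and every $s<s_*$.*

*(ii) For all $r\ge1$, $\gamma\in I$ and $q>p/r$, we have $\mathbb E|\partial_\gamma^r\theta_0^\circ(\gamma)|^q=\infty$.*

The loss (4) meets the smoothness hypotheses of Theorems 5 and 6 of Li et al. (2026). Their moment exponents $p$ and $p/2$ are therefore optimal, even for entire losses and arbitrarily small step sizes.

## 4 Interpolation Across Step Sizes

### 4.1 Almost Sure Rates

Let $\mathcal E_N(u,J)=\min_{\deg Q\le N}|u-Q|_J$ be the error of best polynomial approximation.

**Theorem 3 (Stretched exponential rate).** *(i) Under Assumptions 1–3, let $Q_N$ interpolate $\theta_0^\circ$ at the $N$ Chebyshev nodes of $I$. Almost surely, there is $c>0$ such that $|\theta_0^\circ-Q_N|_I\le\exp(-cN^{1/s_*})$ for all large $N$.*

*(ii) For the loss (4), almost surely, for every interval $J\subset I$,*

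$$
\lim_{N\to\infty}\frac{\log\log(1/\mathcal E_N(\theta_0^\circ,J))}{\log N}=\frac1{s_*}.
$$

For example, for analytic losses with $p=2$, the worst-case error is $\exp(-N^{1/2+o(1)})$.

### 4.2 Rates in $\mathcal L^p$

The next lower bound is not restricted to polynomials. A *recovery rule* chooses $N$ step sizes in $I$ sequentially, possibly at random and using earlier answers. The run at $\gamma$ returns the whole path $(\theta_k^\circ(\gamma))_{k\le0}$. The rule then outputs a function $\hat\theta$ on $I$. It may know the loss and the law of $X$, but it sees the data only through its runs.

For the loss (4) with $\sigma=1$, exact real numbers can reveal a bump from arbitrarily far away. In that case only, we impose finite precision: the term $\gamma\varepsilon_0H_0\psi(\theta_{-1}^\circ(\gamma)-U_0)$ is omitted from the reported last iterate when its size is below $e^{-N}$. Errors of this size affect none of our upper bounds.

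**Theorem 4 (Optimality of linear interpolation).** *(i) Under Assumptions 1 and 2, piecewise linear interpolation at $N\ge2$ equispaced step sizes satisfies $\|\,|\hat\theta-\theta_0^\circ|_I\|_p\le CN^{-(1-1/p)}$.*

*(ii) For the loss (4) and all large $N$, every recovery rule satisfies*

$$
\|\,|\hat\theta-\theta_0^\circ|_I\|_p\ge cN^{-(1-1/p)}(\log N)^{-1-3/p}.
$$

Thus one problem has a stretched exponential error along almost every data stream, but only a polynomial error in $\mathcal L^p$. In the worst case, neither splines nor adaptive knots improve the polynomial exponent.

## 5 Contraction of Order Below One

At a fixed step size, a contraction of any positive order suffices for a stationary solution (Wu and Shao, 2004). One might hope to extend interpolation to this larger range of step sizes. This is impossible in general.

**Theorem 5 (Loss of continuity).** *Let $0<q<1$ and $I=[a,b]\subset(0,2)$. There is a loss with $G(\theta)=\theta^2/2$ which satisfies Assumptions 1–3 with $\sigma=1$ for every $p>1$ and has the following properties.*

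*(i) Inequality (3) holds on $I$ with $q$ in place of $p$. For every $\gamma\in I$, every $p>1$ and every fixed initial point, $\|\theta_n(\gamma)-\theta_n^\circ(\gamma)\|_p$ decays geometrically.*

*(ii) Almost surely, there is no interval $J\subset I$ on which $\theta_0^\circ$ agrees almost everywhere with a continuous function.*

Here $\theta_0^\circ$ is a jointly measurable version of the stationary solution. So geometric moment contraction of every order, at each separate step size, does not imply continuity in the step size.

**Remark 2 (Scope).** The sample losses in our examples are nonconvex, as Assumptions 1 and 2 allow. We do not determine the sharp order for convex sample losses. We also leave open the case $p=1$ and the logarithmic factor in Theorem 4.

## Appendix A: Postponed Proofs

We use four classical facts (Cheney, 1966; Rivlin, 1990; DeVore and Lorentz, 1993), coordinatewise when $d>1$. Here $Q$ is a polynomial of degree at most $N$.

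- *V. A. Markov's inequality:* $|Q^{(r)}|_J\le(2N^2/|J|)^r|Q|_J/r!$.
- *Jackson's theorem:* $\mathcal E_N(u,J)\le(\pi|J|/(2N))^r|u^{(r)}|_J$ for $1\le r\le N/2$.
- *The Bernstein–Walsh inequality:* $|Q(z)|\le|Q|_{[-1,1]}\max_\pm|z\pm\sqrt{z^2-1}|^N$ for $z\in\mathbb C$.
- Interpolation at $N$ Chebyshev nodes has operator norm $O(\log N)$ in the supremum norm.

### A.1 Proofs of Lemma 1 & Theorem 1

*Proof of Lemma 1.* Consider a run started at any time from a point in $\mathcal L^p$ that is independent of later data and the same for all $\gamma$. By (3),

$$
\|\theta_k(\gamma)-\theta^*\|_p\le\rho\|\theta_{k-1}(\gamma)-\theta^*\|_p+b\|f(\theta^*,X)\|_p .
$$

So the iterates and their stochastic gradients are bounded in $\mathcal L^p$. Using (3) again,

$$
\|\theta_k(\gamma)-\theta_k(\gamma')\|_p\le\rho\|\theta_{k-1}(\gamma)-\theta_{k-1}(\gamma')\|_p+C|\gamma-\gamma'| .
$$

The left side is thus at most $C|\gamma-\gamma'|$ for all $k$. The largest increment on the dyadic grid of level $l$ then has $\mathcal L^p$ norm at most $C2^{l/p-l}$. Summing over levels, as in Kolmogorov's continuity theorem, gives $\|\omega(\theta_k,h)\|_p\le Ch^{1-1/p}$.

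Let $u$ be the difference of two such runs, $n$ steps after the later start. Then $\|u(\gamma)\|_p\le C\rho^n$. Passing to an $h$-net of $I$ with $h=\rho^n$ gives

$$
\|\,|u|_I\|_p\le Ch^{-1/p}\rho^n+Ch^{1-1/p}\le C\rho^{(1-1/p)n}.
$$

This bound is summable, which proves the convergence. Both (i) and (ii) follow in the limit, since all constants are at most linear in the $\mathcal L^p$ norm of the initial point. ∎

The next lemma is an inverse approximation theorem of Bernstein type.

**Lemma 2.** *Let $u\in C(I)$, $s>1$, $\ell_n=c_2n^{1-s}$ with $c_2>0$, and $J_n(x)=I\cap[x-\ell_n,x+\ell_n]$. Suppose that for all $x\in I$ and $n\ge n_0$ there is a polynomial $Q_{n,x}$ of degree at most $n$ with $|u-Q_{n,x}|_{J_n(x)}\le Ce^{-cn}$. Then $u\in\mathcal G^s(I)$.*

*Proof.* Increase $n_0$ so that $|J_n(x)|\ge\ell_n$ for $n\ge n_0$. Apply Markov's inequality to $Q_{n_0,x}$ on $J_{n_0}(x)$, and to $Q_{i,x}-Q_{i-1,x}$ on $J_i(x)$ for $i>n_0$. Telescoping gives, for $r\ge1$,

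$$
|Q_{n,x}^{(r)}|_{J_n(x)}\le\frac{C^{r+1}}{r!}\sum_{i\ge1}i^{(s+1)r}e^{-ci}\le R^{r+1}(r!)^s,
$$

with $R$ independent of $n$, $x$ and $r$.

For small $t>0$, let $n$ be the largest integer with $\ell_n\ge rt$. If $x+rt\in I$, the $r$-th forward difference satisfies

$$
|\Delta_t^ru(x)|\le2^rCe^{-cn}+t^rR^{r+1}(r!)^s .
$$

Since $n\asymp t^{-1/(s-1)}$, the first term is $o(t^r)$. Hence the $r$-th distributional derivative of $u$ is bounded by $R^{r+1}(r!)^s$. This holds for every $r$, which proves the lemma. ∎

*Proof of Theorem 1.* **Step 1: a dominating process.** Fix $\gamma\in I$. Let $f_k$, $D^jf_k$ and $S_{j,k}$ denote the values at $(\theta_{k-1}^\circ(\gamma),X_k)$. Put $r_0=1/(2K)$ and

$$
A_k=\mathrm{Id}-\gamma Df_k,\qquad P_{k,i}=|A_k\cdots A_{i+1}|,\qquad\Lambda_k=\sum_{j\ge1}\frac{r_0^{j-2}S_{j,k}}{(j!)^\sigma},
$$

with $P_{k,k}=1$. By (3) and Fatou's lemma, $\mathbb E(|A_kv|^p\mid\mathcal F_{k-1})\le\rho^p|v|^p$ for all $v$. Bounding an operator norm by the sum of the column norms, and using Assumption 3, we get

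$$
\mathbb E(P_{k,i}^p\mid\mathcal F_i)\le(d\rho^{k-i})^p,\qquad\mathbb E(\Lambda_k^p\mid\mathcal F_{k-1})\le r_0^{-2p},\qquad\|f_k\|_p\le C. \tag{5}
$$

Let $C_*=C_*(b,\sigma)$ be the constant in (8) below. Choose $\delta\in(0,r_0]$ with $dC_*\delta r_0^{-2}\le(1-\rho)/2$. Define $Y_k=Y_k(\gamma)$ by iterating the equation

$$
Y_k=\sum_{i\le k}P_{k,i}\big(2|f_i|+C_*\delta\Lambda_iY_{i-1}\big) \tag{6}
$$

from $Y\equiv0$. The iterates increase. By (5), each iteration turns an $\mathcal L^p$ bound $y$ into at most $C+y/2$. So the limit solves (6), is adapted, stationary and jointly measurable, and satisfies $\sup_{\gamma\in I}\|Y_0(\gamma)\|_p<\infty$.

**Step 2: local bounds on derivatives.** Fix $n$ and $h\le\delta$. For real $z$, let

$$
v_{-n}(z)=\theta_{-n}^\circ(\gamma),\qquad v_k(z)=F_{\gamma+z,X_k}(v_{k-1}(z)),\qquad w_k=v_k-\theta_k^\circ(\gamma).
$$

For a smooth function $w$ of $z$, set

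$$
[w]=\sum_{r\ge0}\frac{h^r}{(r!)^\sigma}\sup_{|z|\le h}|w^{(r)}(z)|.
$$

This norm is submultiplicative by Leibniz's rule. For positive integers $r_1,\dots,r_j$, we have $(r_1+\dots+r_j)!\ge j!\,r_1!\cdots r_j!$. Faà di Bruno's formula therefore gives

$$
[\phi\circ w]\le\sum_{j\ge0}\frac{[w]^j}{(j!)^\sigma}\sup_{|y|\le[w]}|D^j\phi(y)|. \tag{7}
$$

Let $\phi_k(y)=f(\theta_{k-1}^\circ(\gamma)+y,X_k)-f_k-Df_ky$. Then $w_k=A_kw_{k-1}+e_k$, where

$$
e_k=-zf_k-zDf_kw_{k-1}-(\gamma+z)\phi_k(w_{k-1}).
$$

For $|y|\le1$, we have $|\phi_k(y)|\le S_{2,k}|y|^2$ and $|D\phi_k(y)|\le S_{2,k}|y|$. Hence (7) gives $[\phi_k\circ w]\le(2^{\sigma+1}+1)\Lambda_k[w]^2$ when $[w]\le r_0$. Since $[z]=2h$ and $|Df_k|\le\Lambda_k$,

$$
[e_k]\le2h|f_k|+C_*\delta\Lambda_k[w_{k-1}]\qquad\text{whenever }[w_{k-1}]\le\delta. \tag{8}
$$

Also $w_{-n}=0$, so $[w_k]\le\sum_{-n<i\le k}P_{k,i}[e_i]$. Suppose that $hY_k\le\delta$ for $-n<k\le0$. Induction on $k$, using (6) and (8), then gives $[w_k]\le hY_k\le\delta$. In particular,

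$$
\max_{-n<k\le0}Y_k(\gamma)\le\frac\delta h\quad\Longrightarrow\quad\sup_{|z|\le h}|v_0^{(r)}(z)|\le\delta h^{-r}(r!)^\sigma\ \text{ for all }r\ge1. \tag{9}
$$

**Step 3: every step size has a good neighbor.** By the ergodic theorem, almost surely $\sum_{-n<k\le0}\int_IY_k(\gamma)^p\,d\gamma\le Cn$ for all large $n$. Take $h=h_n=c_1n^{-1/(p-1)}$ with $c_1$ small. The set of $\gamma$ where the hypothesis of (9) fails then has measure at most

$$
Cn(h_n/\delta)^p\le h_n/4.
$$

Let $R_n(\gamma)=\sup_{x\in I}|v_0(x-\gamma)-\theta_0^\circ(x)|$. Lemma 1(ii), shifted in time, gives $\mathbb E\int_IR_n\le C\rho^{(1-1/p)n}$. By the Borel–Cantelli lemma, there is $c>0$ such that almost surely $\int_IR_n\le e^{-2cn}$ for all large $n$. Then $|\{R_n>e^{-cn}\}|\le e^{-cn}<h_n/4$.

So for all large $n$, every $x\in I$ lies within $h_n/2$ of some $\gamma$ that satisfies both the hypothesis of (9) and $R_n(\gamma)\le e^{-cn}$. Let $Q_{n,x}$ be the Taylor polynomial of $v_0(\cdot-\gamma)$ at $x$, of degree $n-1$. Put

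$$
\ell_n=h_nn^{1-\sigma}/2=(c_1/2)n^{1-s_*}.
$$

By (9), on $J_n(x)$ we have

$$
|\theta_0^\circ-Q_{n,x}|\le e^{-cn}+\delta(\ell_n/h_n)^n(n!)^{\sigma-1}\le e^{-cn}+\delta2^{-n}.
$$

Lemma 2 now proves (i).

**Step 4: moments.** Differentiating (1) $r$ times gives

$$
\partial_\gamma^r\theta_k^\circ=A_k\,\partial_\gamma^r\theta_{k-1}^\circ+T_{k,r}. \tag{10}
$$

Here $T_{k,r}$ is a finite linear combination of terms $D^jf_k[\partial_\gamma^{r_1}\theta_{k-1}^\circ,\dots,\partial_\gamma^{r_j}\theta_{k-1}^\circ]$, with $j\ge0$, $1\le r_l<r$ and $\sum_l r_l\le r$. Assume the moment bound for all orders below $r$. Conditioning on $\mathcal F_{k-1}$ and applying Hölder's inequality shows that $T_{k,r}\in\mathcal L^{p/r}$.

Since $P_{0,-n}\to0$ in probability, every stationary solution of (10) equals $\sum_{i\le0}A_0\cdots A_{i+1}T_{i,r}$ at time zero. By (5), the $(p/r)$-th moments of these terms decay geometrically, so the sum lies in $\mathcal L^{p/r}$. For $r=1,2$, equation (10) is the recursion defining $\dot\theta_k$ and $\ddot\theta_k$, and uniqueness identifies them. ∎

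### A.2 Properties of the Extremal Loss

We have $0\le\psi\le\psi(0)=1$, $\psi(2)\le1/2$ and

$$
|\psi^{(j)}(x)|\le C^{j+1}(j!)^\sigma e^{-|x|},\qquad j\ge0.
$$

For $\sigma=1$, the last bound follows from Cauchy's estimate, because $|\psi(x+iy)|\le\exp(1-\frac12\cosh x)$ for $|y|\le1$. For $\sigma>1$, $\psi$ is the standard compactly supported function of Gevrey order $\sigma$ (Rodino, 1993).

Given $H$, the density of $U$ is at most $1/H$. Hence, uniformly in $\theta$,

$$
\mathbb E[H^pe^{-p|\theta-U|}]\le2\,\mathbb EH^{p-1}<\infty.
$$

Together with $\xi\in\mathcal L^p$ and $\mathbb Ef(\theta,X)=\theta$, this verifies Assumptions 1–3.

One iteration sends a curve $u\in C(I)$ to

$$
u^+(\gamma)=(1-\gamma Z)u(\gamma)+\gamma\xi+\gamma\varepsilon H\psi(u(\gamma)-U). \tag{11}
$$

Let $M$ be large and put $\lambda=M^{-p}(\log M)^{-2}$. Call an iteration a *seed* if $\xi\in[M,2M]$ and $H\le3$. Call it *tall* if $H\in[M,2M]$, $|\xi|\le1$ and $\varepsilon\ge1/2$. The densities in Section 3 give, for each fixed $C'$,

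$$
\mathbb P(\text{seed})\ge c\lambda,\qquad\mathbb P(\text{tall},\,U\in B)\ge c\lambda|B|\quad\text{for Borel }B\subset[-C'M,C'M]. \tag{12}
$$

Fix an interval $J_0\subset I$ and put $c_0=\min(a/5,|J_0|/2)$. Let $\mathcal K_i$ be the set of $u\in C(I)$ with $|u|_I\le C_iM$ for which there are $\gamma,\gamma'\in J_0$ satisfying

$$
|\gamma-\gamma'|\le C_iM^{-i},\qquad u(\gamma')-u(\gamma)\ge c_0M.
$$

**Lemma 3 (Steepening).** *The constants $C_0,C_1,\dots$ can be chosen independently of $M$ so that, for each fixed $i$ and all large $M$, the following hold.*

*(i) If $|u|_I\le\sqrt M$, then $\mathbb P(u^+\in\mathcal K_0)\ge c\lambda$.*

*(ii) Let $u\in\mathcal K_i$ and $0<\Delta\le\sqrt M$. There is a Borel set $B\subset[-C_iM,C_iM]$ with $|B|\ge c_0M/4$ such that each $y\in B$ has points $\gamma_1,\gamma_2\in J_0$ with*

$$
u(\gamma_1)=y,\qquad u(\gamma_2)=y+\Delta,\qquad|\gamma_1-\gamma_2|\le(4C_i/c_0)\Delta M^{-i-1}.
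$$

*(iii) If $u\in\mathcal K_i$, then $\mathbb P(u^+\in\mathcal K_{i+1})\ge cM\lambda$, where $c$ may depend on $i$.*

*Proof.* (i) After a seed, $u^+(\gamma)=\gamma\xi+O(\sqrt M)$. Take $\gamma,\gamma'$ to be the endpoints of $J_0$.

(ii) Put $y_0=u(\gamma)$. For $y\in[y_0,y_0+c_0M]$, let $T(y)$ be the distance traveled from $\gamma$ toward $\gamma'$ until $u$ first equals $y$. The function $T$ is nondecreasing and takes values in $[0,|\gamma-\gamma'|]$. Therefore

$$
\int_{y_0}^{y_0+c_0M/2}\{T(y+\Delta)-T(y)\}\,dy\le\Delta C_iM^{-i}.
$$

On at least half of the range of integration, the integrand is at most $(4C_i/c_0)\Delta M^{-i-1}$. Let $B$ be this set.

(iii) Apply (ii) with $\Delta=2$. By (12), with probability at least $cM\lambda$ the iteration is tall and $U\in B$. Take the points $\gamma_1,\gamma_2$ belonging to $y=U$. Since $|\gamma_1-\gamma_2|=O(1/M)$ and $|U|+H=O(M)$, equation (11) gives

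$$
u^+(\gamma_1)-u^+(\gamma_2)=\gamma_1\varepsilon H\{1-\psi(2)\}+O(1)\ge aM/4-O(1)\ge c_0M.
$$

Also $|u^+|_I=O(M)$. Hence $u^+\in\mathcal K_{i+1}$ for a suitable $C_{i+1}$. ∎

### A.3 Proof of Theorem 3

We need a lemma on propagation of smallness for polynomials.

**Lemma 4.** *Let $J_0$ be the middle third of $J$. There is $C=C(J)$ such that the following holds for $0<\eta\le h\le1/C$ and $R\ge1$. Suppose $\deg Q\le N$, $|Q|_J\le R$, and $|Q|\le\delta_0$ on the interval of length $\eta$ centered at $y_2\in J_0$. Then, for real $y_1$ with $|y_1-y_2|\le2h$,*

$$
|Q(y_1)|\le Re^{CNh}\delta_0^{\vartheta},\qquad\vartheta=\frac{\log2}{\log(16h/\eta)}.
$$

*Proof.* Since $y_2$ stays away from the endpoints of $J$, the Bernstein–Walsh inequality gives $|Q(z)|\le Re^{CNh}$ for complex $z$ with $|z-y_2|\le5h$.

Consider the map $z(\zeta)=y_2+\eta(\zeta+\zeta^{-1})/4$ on the circles of radii $1$, $8h/\eta$ and $16h/\eta$. The first circle maps onto the small interval. The second maps onto an ellipse enclosing $y_1$. The third maps into the disc $|z-y_2|\le5h$. Apply Hadamard's three-circles theorem to $Q(z(\zeta))$, and then the maximum principle to $Q$. ∎

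*Proof of Theorem 3.* Let $u\in\mathcal G^s(J)$ with $s>1$. Jackson's theorem gives $\mathcal E_N(u,J)\le R(CRr^s/N)^r$. Taking $r=\lfloor(N/(eCR))^{1/s}\rfloor$, we obtain

$$
\mathcal E_N(u,J)\le\exp(-cN^{1/s})\qquad\text{for all large }N. \tag{13}
$$

With Theorem 1 and the bound on the interpolation operator, this proves (i). It also shows that the lower limit in (ii) is at least $1/s_*$.

For the upper limit, fix $J$ and $\alpha\in(1/s_*,1)$. We will prove that, for all large $N$,

$$
\mathbb P(\mathcal S)\le N^{-c},\qquad\text{where }\mathcal S=\{\mathcal E_N(\theta_0^\circ,J)\le e^{-N^\alpha}\}. \tag{14}
$$

Apply the Borel–Cantelli lemma along $N=2^j$ and use monotonicity in $N$. Then (14) gives $\mathcal E_N(\theta_0^\circ,J)>e^{-(2N)^\alpha}$ for all large $N$, almost surely. Taking countably many $\alpha$, and all $J$ with rational endpoints, proves (ii).

**Step 1: parameters.** Choose $\nu\in(1/s_*,\alpha)$. Then fix an integer $m$ so large that

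$$
\nu(1+\beta)>1,\qquad\text{where }\beta=\sigma-1+\frac{m}{m(p-1)+2p}.
$$

This is possible because $1+\beta\to s_*$ as $m\to\infty$. Set

$$
n=\lfloor N^\nu\rfloor,\qquad M=n^{1/(m(p-1)+2p)},\qquad\ell=n^{1-\sigma},\qquad h=\ell M^{-m}=n^{-\beta}.
$$

From now on $N$ is large. In particular, $Nh\le n$.

Put $(x_1,x_2)=(0,3\log N)$ if $\sigma=1$, and $(x_1,x_2)=(2-2\ell,2+2\ell)$ if $\sigma>1$. In both cases $0<x_2-x_1\le4\ell\log N$, and

$$
\psi\ge e^{-Cn}\ \text{ on }[x_1-\ell,x_1+\ell],\qquad\psi\le e^{-N^2}\ \text{ on }[x_2-\ell,x_2+\ell]. \tag{15}
$$

**Step 2: a fine detail is created.** Let $J_0$ be the middle third of $J$. Let $\mathcal A_t$ be the event that there are $\gamma_1,\gamma_2\in J_0$ with

$$
|\gamma_1-\gamma_2|\le h,\qquad\theta_{t-1}^\circ(\gamma_i)-U_t=x_i\quad(i=1,2).
$$

Let $\tau$ be the first integer $t\in(-n,0]$ at which $\mathcal A_t$ occurs, with $\tau=\infty$ if there is none.

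Suppose $\theta_{t-1}^\circ\in\mathcal K_m$, and take $B$ from Lemma 3(ii) with $\Delta=x_2-x_1$. Since $\log N=o(\sqrt M)$, the lemma applies and $U_t+x_1\in B$ implies $\mathcal A_t$. By (12), $\mathcal A_t$ then has conditional probability at least $cM\lambda$.

Form $n'=\lfloor n/(m+2)\rfloor$ consecutive blocks of $m+2$ iterations in $(-n,0]$. Call a block *regular* if the curve entering it is bounded by $\sqrt M$. In a regular block, apply Lemma 3(i) once, Lemma 3(iii) $m$ times, and then the preceding paragraph. Given the past, the block ends with an event $\mathcal A_t$ with probability at least

$$
P_*=c\lambda(M\lambda)^{m+1}=cn^{-1}M(\log M)^{-2m-4}\ge\sqrt M/n .
$$

By successive conditioning, the probability that at least half of the blocks are regular and $\tau=\infty$ is at most $(1-P_*)^{n'/2}$. By stationarity, the probability that more than half are not regular is at most $2\mathbb P(|\theta_0^\circ|_I>\sqrt M)$. Hence

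$$
\mathbb P(\tau=\infty)\le e^{-c\sqrt M}+CM^{-p/2}\le N^{-c}. \tag{16}
$$

**Step 3: the detail survives.** Let $\varepsilon'$ be an independent copy of $\varepsilon$. Let $\theta_k^{[t]}$ be the curves obtained by replacing $\varepsilon_t$ with $\varepsilon'$, and put $D_k^t=\theta_k^\circ-\theta_k^{[t]}$. Then

$$
D_t^t(\gamma)=\gamma(\varepsilon_t-\varepsilon')H_t\Psi_t(\gamma),\qquad\text{where }\Psi_t=\psi(\theta_{t-1}^\circ-U_t).
$$

Let $\eta=N^{-\kappa}$, where the constant $\kappa$ is so large that $\eta\le h$ and $\kappa(p-1)\ge2+p(\sigma-1)$. Let $\Gamma\subset J_0$ be an $\eta$-net with $O(N^\kappa)$ points. Let $\Omega_N$ be the event that, for all $t\in(-n,0]$:

- (a) $|\varepsilon_t-\varepsilon'|\ge N^{-2}$ and $H_t\le N^{2/(p-1)}$;
- (b) $\omega(\theta_{t-1}^\circ,\eta)\le\ell$;
- (c) $|D_k^t(\gamma)|\ge N^{-\kappa-3}|D_{k-1}^t(\gamma)|$ for all $t<k\le0$ and $\gamma\in\Gamma$.

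Condition (a) fails with probability $O(nN^{-2})$. By Lemma 1(i), condition (b) fails with probability $O(n\ell^{-p}\eta^{p-1})$. For (c), suppose $D_{k-1}^t(\gamma)\ne0$. By (11), the ratio $D_k^t(\gamma)/D_{k-1}^t(\gamma)$ equals $-\gamma Z_k$ plus a variable independent of $Z_k$. Its conditional density is thus at most $1/(2a)$, and (c) fails with probability $O(n^2N^{-3})$. Altogether, $\mathbb P(\Omega_N^c)\le C/N$.

On $\Omega_N$, each map $F_{\gamma,X_k}$ with $-n<k\le0$ is $N^C$-Lipschitz. Therefore

$$
|D_0^t|\le N^{Cn}\Psi_t\ \text{ on }I,\qquad|D_0^t|\ge N^{-Cn}\Psi_t\ \text{ on }\Gamma. \tag{17}
$$

Let $\mathcal S^{[t]}$ be the event $\mathcal S$ with $\theta_0^{[t]}$ in place of $\theta_0^\circ$. We claim that

$$
\Omega_N\cap\mathcal A_t\cap\mathcal S\cap\mathcal S^{[t]}=\emptyset. \tag{18}
$$

On this event, some polynomial $Q$ of degree at most $N$ satisfies $|D_0^t-Q|_J\le2e^{-N^\alpha}$. Put $y_2=\gamma_2$, and choose $y_1\in\Gamma$ within $\eta$ of $\gamma_1$. Then $|y_1-y_2|\le2h$. Since $n\log N=o(N^\alpha)$, condition (b), (15) and (17) give

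$$
|Q|_J\le N^{Cn},\qquad|Q(y_1)|\ge N^{-Cn},\qquad|Q|\le3e^{-N^\alpha}\ \text{ on }[y_2-\eta/2,y_2+\eta/2].
$$

Lemma 4 applies with $\vartheta\ge c/\log N$. As $Nh\le n$, it yields

$$
-Cn\log N\le Cn\log N-cN^\alpha/\log N.
$$

This is false for large $N$, because $\nu<\alpha$. Hence (18) holds.

**Step 4: resampling.** Let $\mathcal H_t$ be generated by all coordinates of $(X_k)_{k\le0}$ except $\varepsilon_t$. Then $\{\tau=t\}\in\mathcal H_t$. Given $\mathcal H_t$, the events $\mathcal S$ and $\mathcal S^{[t]}$ are independent and equally likely. By the Cauchy–Schwarz inequality and (18),

$$
\mathbb P(\mathcal S,\tau<\infty)^2\le\sum_t\mathbb E\big[\mathbf 1_{\{\tau=t\}}\mathbb P(\mathcal S\mid\mathcal H_t)^2\big]=\sum_t\mathbb P(\tau=t,\mathcal S,\mathcal S^{[t]})\le\mathbb P(\Omega_N^c)\le\frac CN .
$$

Together with (16), this proves (14). ∎

### A.4 Proof of Theorem 2

The assumptions were verified in Section A.2. Part (i) follows from (13) and Theorem 3(ii). Since the Gevrey classes increase with $s$, it suffices to consider $1<s<s_*$.

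For (ii), fix $\gamma$ and an integer $m$ with $m(rq-p)>p$. Write $\dot\theta_k=\partial_\gamma\theta_k^\circ(\gamma)$. By (11),

$$
\dot\theta_k=\{1-\gamma Z_k+\gamma\varepsilon_kH_k\psi'(\theta_{k-1}^\circ-U_k)\}\dot\theta_{k-1}-Z_k\theta_{k-1}^\circ+\xi_k+\varepsilon_kH_k\psi(\theta_{k-1}^\circ-U_k).
$$

For large $M$, we have $|\theta_{-m-1}^\circ|+|\dot\theta_{-m-1}|\le\sqrt M$ with probability at least $1/2$. A seed at time $-m$ then gives $|\theta_{-m}^\circ|\le CM$ and $|\dot\theta_{-m}|\ge M/2$.

Fix a bounded interval on which $|\psi'|\ge c$. Require each of the next $m-1$ iterations to be tall, with $\theta_{k-1}^\circ-U_k$ in that interval. By (12), each requirement has conditional probability at least $c\lambda$. Each such iteration keeps $\theta_k^\circ=O(M)$ and multiplies the size of the derivative by at least $cM$. Thus

$$
\mathbb P\big(|\theta_{-1}^\circ|\le CM,\ |\dot\theta_{-1}|\ge cM^m\big)\ge c\lambda^m. \tag{19}
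$$

Differentiating (11) $r$ times gives

$$
\partial_\gamma^r\theta_0^\circ=T+\varepsilon_0H_0\sum_{j=0}^rb_j\psi^{(j)}(\theta_{-1}^\circ-U_0).
$$

Here $T$ does not involve $\varepsilon_0$, the $b_j$ are $\mathcal F_{-1}$-measurable, and $b_r=\gamma\dot\theta_{-1}^{\,r}$.

The functions $\psi,\dots,\psi^{(r)}$ are linearly independent on $[-2,2]$. Indeed, a linear relation would extend to $\mathbb R$, by analyticity or by compact support, and the Fourier transform excludes this. Compactness and homogeneity then give $\int_{-2}^2|\sum_jb_j\psi^{(j)}|^q\ge c|b_r|^q$.

For all real $x,y$, we have $\mathbb P(|x+\varepsilon y|\ge|y|/2)\ge1/2$. Integrating first over $\varepsilon_0$, and then using (12) and (19), we obtain

$$
\mathbb E|\partial_\gamma^r\theta_0^\circ|^q\ge c\lambda^{m+1}M^{mrq}=cM^{m(rq-p)-p}(\log M)^{-2m-2}.
$$

The right side tends to infinity with $M$. ∎

### A.5 Proof of Theorem 4

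The error of linear interpolation is at most $\omega(\theta_0^\circ,|I|/(N-1))$. So (i) follows from Lemma 1(i).

For (ii), take $J_0=I$, $\Delta=\log(8N)$ and $M=4N\Delta/c_0$. Condition on $\mathcal F_{-1}$, on $(Z_0,\xi_0,H_0)$, and on the internal randomness of the rule. By Lemmas 1(i) and 3(i), the event

$$
\{\theta_{-1}^\circ\in\mathcal K_0,\ H_0\in[M,2M]\}
$$

has probability at least $cM\lambda^2$. We work on this event.

Run the rule on the answers obtained by setting $\varepsilon_0=0$. It chooses $\gamma_1,\dots,\gamma_N$ and outputs a function $\hat\theta^{\,0}$. None of these depends on $(\varepsilon_0,U_0)$. Let $B$ be the set of points of $\theta_{-1}^\circ(I)$ at distance at least $\Delta$ from every $\theta_{-1}^\circ(\gamma_i)$. Then

$$
B\subset[-C_0M,C_0M],\qquad|B|\ge c_0M-2N\Delta=c_0M/2.
$$

So $U_0\in B$ with conditional probability at least $c$.

Suppose $U_0\in B$. At each $\gamma_i$, the last bump term is zero if $\sigma>1$, and at most $2bMe^{1-4N}<e^{-N}$ if $\sigma=1$. By induction on $i$, the rule receives the same answers in the true experiment. It therefore outputs $\hat\theta^{\,0}$, whatever the value of $\varepsilon_0$.

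Choose $\gamma$ with $\theta_{-1}^\circ(\gamma)=U_0$. Then $\theta_0^\circ(\gamma)$ equals $\gamma\varepsilon_0H_0$ plus a term not involving $\varepsilon_0$. With conditional probability at least $1/2$, the error at $\gamma$ is at least $aM/2$. Consequently,

$$
\mathbb E|\hat\theta-\theta_0^\circ|_I^p\ge cM^{p+1}\lambda^2\ge cN^{1-p}(\log N)^{-p-3}.\qquad∎
$$

### A.6 Proof of Theorem 5

Let $\chi(x)=(4x^2-1)e^{-x^2}$. Then $\chi(0)=-1$, $\chi(\pm1)>1$, and $\chi$ changes sign at $1/2$. Fix a large $M$ with $W=aM/4\ge2$. Let $\varepsilon,H,U$ be independent, where $\varepsilon$ is a uniform sign, $H/M-1$ is standard exponential, and $U$ is uniform on $[-W,W]$. Put

$$
f(\theta,X)=\theta-\varepsilon H\chi(\theta-U),\qquad g(\theta,X)=\int_0^\theta f(y,X)\,dy.
$$

The function $\chi$ is bounded on a complex strip, and $H$ has all moments. So Assumptions 1–3 hold with $\sigma=1$ for every $p>1$.

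**(i)** We have $\int|\chi(x+y)-\chi(x)|^q\,dx\le C|y|^q$. This follows from the mean value theorem for $|y|\le1$, and from the integrability of $|\chi|^q$ otherwise. Hence, with $C$ independent of $M$,

$$
\mathbb E|F_{\gamma,X}(\theta)-F_{\gamma,X}(\theta')|^q\le(|1-\gamma|^q+CM^{q-1})|\theta-\theta'|^q,\qquad\mathbb E|F_{\gamma,X}(0)|^q\le CM^{q-1}.
$$

For large $M$, this is a contraction of order $q$, uniformly on $I$. For each $\gamma$, the iterates started from zero in the remote past converge almost surely. Their limit $\theta_k^\circ(\gamma)$ satisfies $\mathbb E|\theta_k^\circ(\gamma)|^q\le CM^{q-1}<1$.

Since $|\theta_k|\le|1-\gamma||\theta_{k-1}|+CH_k$, all moments of the iterates are bounded. Hölder's inequality then turns geometric decay in $\mathcal L^q$ into geometric decay in every $\mathcal L^p$.

**(ii)** It suffices to treat one interval $J$ with rational endpoints. Let $\mathcal C_k$ be the event that $\theta_k^\circ$ agrees almost everywhere on $J$ with a continuous function. The curve is essentially bounded, and $\mathcal C_k$ says that its primitive is $C^1$ on $J$, so the event is measurable.

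Up to null sets, $\mathcal C_k\subset\mathcal C_{k+1}$. By stationarity, $\mathcal C_0$ is therefore shift invariant, and it has probability zero or one. Suppose the probability is one. Replace each $\theta_k^\circ$ by its continuous representative, so that (1) holds everywhere on $J$. Say that a curve *covers* on an interval if its range there contains $[-W-1,W+1]$.

We first show that $\theta_0^\circ$ covers on $J$ with positive probability. By Fubini's theorem, choose $\gamma_1\ne\gamma_2$ in $J$ at which the representatives almost surely equal the original variables. For any $y_1,y_2$, the function

$$
x\mapsto\gamma_1\chi(y_1-x)-\gamma_2\chi(y_2-x)
$$

is analytic. It is not identically zero, because its two terms have different supremum norms. As $U$ and $H$ have densities, it follows that $\theta_{-1}^\circ(\gamma_1)\ne\theta_{-1}^\circ(\gamma_2)$ almost surely. Also $|\theta_{-1}^\circ(\gamma_1)|<1$ with positive probability.

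Hence, with positive probability, $U_0+1/2$ is an interior point of $\theta_{-1}^\circ(J)$. In that case $\chi(\theta_{-1}^\circ-U_0)$ takes both signs on $J$, so $\theta_0^\circ$ covers on $J$ whenever $H_0$ is large enough. Thus $\theta_0^\circ$ covers with some probability $P_0>0$.

Next suppose that $\theta_{k-1}^\circ$ covers on an interval $J'$. By the intermediate value theorem, it takes the values $U_k-1$, $U_k$, $U_k+1$ at three points of $J'$, in monotone order. At these points,

$$
|(1-\gamma)\theta_{k-1}^\circ|\le W+1,\qquad|\gamma H_k\chi(\theta_{k-1}^\circ-U_k)|\ge aM\ge2(W+1).
$$

So the three values of $\theta_k^\circ$ alternate in sign and have size at least $W+1$. Hence $\theta_k^\circ$ covers on two subintervals of $J'$ with disjoint interiors. One of them has length at most $|J'|/2$.

By induction, with probability at least $P_0$, the curve $\theta_k^\circ$ covers on an interval of length at most $2^{-k}|J|$. By stationarity, the same is true of $\theta_0^\circ$ for every $k$. This contradicts its almost sure uniform continuity on $J$. ∎

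## Appendix B: Additional References

Several of our tools are borrowed. The bound on the Jacobians by Fatou's lemma, and the series solution of (10), follow Li et al. (2026). The norm $[\,\cdot\,]$ and inequality (7) belong to the classical method of majorants. Deducing Gevrey smoothness from exponentially accurate approximations on shrinking domains goes back to Bernstein, and is used in KAM theory by Wagener (2003). Lemma 4 is a form of the two-constants theorem. The doubling argument in Section A.6 is the usual horseshoe argument for interval maps.

Two lines of work in dynamics are related in spirit. Stark (1999) proves Whitney smoothness of invariant graphs under nonuniform contraction. Gorodetski and Kleptsyn (2021) show that random matrix products can behave typically at each fixed parameter and still have random exceptional parameters. In the present setting, the freedom to choose the step size after seeing the data is what produces the exponent $1/(p-1)$.
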